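\documentclass[reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[A Complexity Threshold for the Midpoint Rule]{Optimal Iteration Schemes and a Complexity Threshold\\ for the Midpoint Rule in Poisson Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Poisson systems $\dot y=J(y)Qy$ with $Q>0$, the energy-preserving fixed-point iteration of Maier, Marheineke and Frommer solves the implicit midpoint equation if $q=\frac12hL\|y_0\|_Q<1$, where $L$ is a Lipschitz constant of $J(\cdot)Q$. We show that $q=1$ is a complexity threshold for all solvers. For every $q>0$ we determine, up to absolute constants, the smallest relative residual that a deterministic solver can guarantee with $N$ evaluations of $J$ and its derivatives in dimension $n\ge 2N+3$. For fixed $q<1$, the fixed-point iteration is optimal up to a constant factor. At $q=1$ its worst-case residual has order $N^{-1/2}$, whereas the optimal order is $N^{-3/2}$. An anchored scheme with energy-preserving iterates attains this order. For $q>1$ the optimal residual stalls at order $(1-1/q)^{3/2}$, and getting below a small fixed multiple of this level takes a number of evaluations exponential in $n$, even with randomization. For explicitly given Lie-Poisson systems and inverse polynomial tolerances, a midpoint step can be computed in polynomial time if $q\le1$, and the problem is PPAD-complete for every fixed $q>1$.
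\end{abstract}
\maketitle

\noindent
{\sc Keywords.} Poisson system; Implicit midpoint rule; Cayley transformation; Halpern iteration; Oracle complexity; PPAD\\
{\sc AMS-Classification.} 47J25; 65H10; 65P10; 65Y20; 68Q17

\section{Introduction}

We study the cost of one implicit time step for a Poisson system
\begin{equation}\label{eq:ode}
\dot y=J(y)Qy,\qquad y(0)=y_0\in\R^n\setminus\{0\},
\end{equation}
where $J(y)$ is skew-symmetric and $Q$ is symmetric positive definite. The energy $\frac12\|y\|_Q^2=\frac12y^TQy$ is constant along the flow. A midpoint step of size $h$ is a zero of
\[
\widetilde r(x)=x-y_0-hJ\big(\tfrac{y_0+x}{2}\big)Q\tfrac{y_0+x}{2},
\]
and it has the same energy as $y_0$. Let $L$ be a Lipschitz constant of $J(\cdot)Q$, with respect to the $Q$-norm, on the ball with center $y_0$ and radius $2\|y_0\|_Q$. We put
\[
q=\tfrac12hL\|y_0\|_Q,\qquad \rho(x)=\|\widetilde r(x)\|_Q/\|y_0\|_Q .
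\]
No bound on $J$ itself is assumed, so the linear part of \eqref{eq:ode} may be arbitrarily stiff.

An iterative solver that is stopped early usually destroys the invariants of the integrator. Remedies include constrained Krylov methods \cite{JM} and linearly implicit iterations \cite{SMB}. Maier, Marheineke and Frommer \cite{MMF} use the Cayley transform $\mathcal C(A)=(I-A)^{-1}(I+A)$ to write the midpoint equation as
\begin{equation}\label{eq:Phi}
x=\Phi_h(x),\qquad \Phi_h(x)=\mathcal C\big(\tfrac h2J(\tfrac{y_0+x}{2})Q\big)y_0 .
\end{equation}
Every value of $\Phi_h$ has the correct energy. They prove that $\Phi_h$ is $q$-Lipschitz, so that the fixed-point iteration converges globally for $q<1$ \cite[Theorem~7]{MMF}, and they propose a Cayley-BFGS method to accelerate it. We ask whether the rate and the step size restriction belong to this iteration or to the equation itself.

Much is known about general $q$-Lipschitz maps. For $q\le1$ in high-dimensional Euclidean spaces, Halpern's iteration \cite{Halpern,Lieder} with the coefficients of Park and Ryu \cite{PR} is optimal. Its fixed-point residual has order $1/\sigma_N$, where
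\[
\sigma_N=1+q^{-1}+\dots+q^{-N},
\]
and derivatives do not help \cite{JR}. For $q>1$, Halpern iterations on a bounded convex set reach residuals of order $1-1/q$ \cite{BCL,Dia}. Substantially smaller residuals require exponentially many evaluations \cite{HPV,Rub16,ADDYZ}, and the Brouwer problem is PPAD-complete \cite{Pap}. These lower bounds do not apply to \eqref{eq:Phi} as they stand, because $\Phi_h$ has a special form and a solver sees the whole matrix $J(y)$. In fact, we obtain better rates than they would allow.

Our main result is that the smallest value of $\rho$ that a deterministic solver can guarantee with $N$ evaluations of $J$ and its derivatives, in dimension $n\ge2N+3$, lies between two absolute multiples of
\begin{equation}\label{eq:E}
E_N(q)=\begin{cases}
\dfrac{1}{\sqrt{N+1}\;\sigma_N}, & 0<q\le1,\\[3mm]
\max\Big\{\dfrac1{N+1},\,1-\dfrac1q\Big\}^{3/2}, & q>1.
\end{cases}
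\end{equation}
Compared with general fixed-point theory, the exponent improves from $1$ to $3/2$ both at and beyond the threshold. The upper bound is attained with energy-preserving iterates, whereas the lower bound also covers solvers that ignore the energy. For $q>1$, the lower bound of order $(1-1/q)^{3/2}$ persists for randomized solvers and exponentially many evaluations. The same threshold appears when nothing is hidden from the solver. For Lie-Poisson systems with given structure constants and inverse polynomial tolerances, the midpoint equation is solvable in polynomial time for $q\le1$ and PPAD-complete for every fixed $q>1$. All our hard instances are smooth and satisfy the Jacobi identity.

Section~\ref{sec:setting} describes the geometry of the midpoint equation. In Section~\ref{sec:upper} we analyze the fixed-point iteration and construct the optimal scheme. Section~\ref{sec:lower} contains the lower bounds on the number of evaluations, and Section~\ref{sec:lie} treats Lie-Poisson systems.

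\section{The midpoint equation}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. In the variables
\[
m=\frac{Q^{1/2}(y_0+x)}{2\|y_0\|_Q},\qquad e=\frac{Q^{1/2}y_0}{\|y_0\|_Q},\qquad
K(m)=\tfrac h2Q^{1/2}J\big(\tfrac{y_0+x}2\big)Q^{1/2},
\]
the vector $e$ has length one, and $K$ is skew-symmetric and $q$-Lipschitz on the ball $\mathcal B=\{m:|m-e|\le1\}$. The residual and the map $\Phi_h$ become
\[
F(m)=m-e-K(m)m,\qquad T(m)=(I-K(m))^{-1}e,
\]
with $\rho(x)=2|F(m)|$. Conversely, each such $K$ that is globally $q$-Lipschitz arises from a system with any prescribed $Q$, $y_0$ and $h$.

\begin{lemma}\label{lem:basic}
For every $m\in\R^n$ we have
\begin{itemize}
\item[(i)] $|T(m)|^2+|T(m)-e|^2=1$ and $|m-T(m)|\le|F(m)|$.
\end{itemize}
For $m,m'\in\mathcal B$ we have, in addition,
\begin{itemize}
\item[(ii)] $|T(m)-T(m')|\le q\,|T(m)|\,|m-m'|$,
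\item[(iii)] $|F(T(m))|\le q\,|T(m)|\,|m-T(m)|$.
\end{itemize}
\end{lemma}

\begin{proof}
Skew-symmetry gives $\|(I-K(m))^{-1}\|\le1$ and shows that $T(m)-e=K(m)T(m)$ is orthogonal to $T(m)$. Together with $F(m)=(I-K(m))(m-T(m))$, this proves (i). In particular, $T(m)\in\mathcal B$. Parts (ii) and (iii) follow from
\begin{align*}
(I-K(m'))\big(T(m)-T(m')\big)&=\big(K(m)-K(m')\big)T(m),\\
F(T(m))&=\big(K(m)-K(T(m))\big)T(m).\qedhere
\end{align*}
\end{proof}

The factor $|T(m)|$ is the source of the exponent $3/2$. By (i), it improves the Lipschitz constant to $q\sqrt{1-r^2}$ when $T(m)$ has distance $r$ from $e$. A solution is therefore either close to the starting point or easier to find than $q$ suggests.

For examples we let $d=n-1$, take $e$ to be the last canonical unit vector, and write $m=(u,t)\in\R^d\times\R$. We use the map $\psi(w)=w/(1+|w|^2)$ on $\R^d$. If $|w|=\tan\vartheta$, then $|\psi(w)|=\frac12\sin2\vartheta$, and the symmetric matrix $D\psi(w)$ has its eigenvalues among $\cos^2\vartheta$ and $\cos^2\vartheta\cos2\vartheta$. Hence $\psi$ is $1$-Lipschitz, and it maps the unit ball bijectively onto the ball of radius $\frac12$. For $|w|\le1$ both eigenvalues are at least $\cos^22\vartheta=1-4|\psi(w)|^2$, so that
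\begin{equation}\label{eq:psiinv}
\psi^{-1}\text{ is $(1-4r^2)^{-1}$-Lipschitz on the ball of radius } r<\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:ranktwo}
Let $g:\R^d\to\R^d$ be smooth and $q$-Lipschitz. Then
\[
K_g(u,t)=\begin{pmatrix}0&g(u)\\-g(u)^T&0\end{pmatrix}
\]
is $q$-Lipschitz and satisfies the Jacobi identity. The $u$-component of $T(u,t)$ is $\psi(g(u))$, and thus
\[
|F(u,t)|\ge|u-\psi(g(u))| .
\]
\end{lemma}

\begin{proof}
We have $\|K_g(m)-K_g(m')\|=|g(u)-g(u')|$. A bivector field $\sum_jX_j\wedge Y_j$ formed from pairwise commuting vector fields has vanishing Schouten bracket with itself, which is the Jacobi identity. Here the fields are $g(u)\cdot\partial_u$ and $\partial_t$. Finally, $(I-K_g)(g,1)=(1+|g|^2)e$, and Lemma~\ref{lem:basic}(i) gives the inequality.
\end{proof}

\section{Energy-preserving iteration schemes}\label{sec:upper}

Each application of $\Phi_h$ costs one evaluation of $J$ and one linear solve. We assume that the linear systems are solved exactly.

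\subsection{Fixed-point iteration}
We first determine the worst case of the iteration $x_{k+1}=\Phi_h(x_k)$, $x_0=y_0$, from \cite{MMF}.

\begin{theorem}\label{th:fp}
Let $0<q\le1$ and $N\ge1$. Then
\begin{itemize}
\item[(i)] $\rho(x_N)\le 4q^N/\sqrt N$.
\item[(ii)] There is a system with $n=2$ and affine $J$ for which $\rho(x_N)\ge\frac49q^N/\sqrt{N+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $m_0=e$, $m_{k+1}=T(m_k)$ and $r=|m_1-e|$. Since $|m_{k+1}-m_1|\le|m_k-e|$, we have $r\le|m_k-e|+|m_{k+1}-e|$. For $k\ge1$, Lemma~\ref{lem:basic}(i) then shows that $|m_k|$ or $|m_{k+1}|$ is at most $(1-r^2/4)^{1/2}$. We may use either of them in Lemma~\ref{lem:basic}(ii), so that
\[
|m_{k+1}-m_k|\le q(1-r^2/4)^{1/2}|m_k-m_{k-1}|.
\]
Lemma~\ref{lem:basic}(iii) gives $|F(m_N)|\le q^Nr(1-r^2/4)^{(N-1)/2}$. The inequality $Ns(1-s)^{N-1}\le1$ with $s=r^2/4$ proves (i).

For (ii), take $g(u)=\alpha-qu$ with $\alpha=1/(3\sqrt{N+1})$. The iterates $u_{k+1}=\psi(\alpha-qu_k)$, $u_0=0$, stay in $[0,\alpha]$, where $\psi'\ge1-3\alpha^2$. Hence
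\[
|F(m_N)|\ge|u_{N+1}-u_N|\ge\alpha q^N(1-3\alpha^2)^{N+1}\ge\tfrac23\alpha q^N.\qedhere
\]
\end{proof}

\subsection{Anchored iteration}
Our scheme starts with Halpern steps, whose coefficients are those of \cite{PR}, and ends with plain fixed-point steps. Given $N\ge1$, put
\[
\ell=\lfloor N/9\rfloor+1,\qquad M=N-\ell,\qquad \varphi_k=\sum_{i=0}^kq^{-2i}.
\]
Let $a_k=1-1/\varphi_k$ for $k\le M$ and $a_k=1$ for $k>M$. Starting from $x_0=y_0$, compute
\begin{equation}\label{eq:anchored}
w_k=\Phi_h(x_k),\qquad x_{k+1}=y_0+a_{k+1}(w_k-y_0),\qquad k=0,\dots,N-1 .
\end{equation}
As in the Cayley-BFGS method, the approximations to be used are the Cayley iterates $w_k$, which all satisfy $\|w_k\|_Q=\|y_0\|_Q$. The output is $x_N=w_{N-1}$.

\begin{theorem}\label{th:anchored}
The output of \eqref{eq:anchored} satisfies
\begin{itemize}
\item[(i)] $\rho(x_N)\le30E_N(q)$ if $0<q\le1$,
\item[(ii)] $\rho(x_N)\le60(N+1)^{-3/2}$ if $1\le q\le2^{1/N}$.
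\end{itemize}
\end{theorem}

\begin{proof}
Let $m_k\in\mathcal B$ correspond to $x_k$, and put
\[
z_k=m_k-e,\qquad \zeta_k=T(m_k)-e,\qquad r_k=|\zeta_k|,\qquad d_k=|\zeta_k-z_k| .
\]
Then $z_0=0$ and $z_k=a_k\zeta_{k-1}$.

\emph{Anchored steps.} Following the Lyapunov approach of \cite{PR}, we consider $V_k=\varphi_kd_k^2-r_k^2+q^2|z_k|^2$, for which $V_0=0$. For $1\le k\le M$ we have $a_k\varphi_k=\varphi_k-1=q^{-2}\varphi_{k-1}$ and $a_k(\varphi_{k-1}+q^2)=\varphi_{k-1}$. Expanding the squares gives
\begin{align*}
V_k&=(\varphi_k-1)|\zeta_k-\zeta_{k-1}|^2+(q^2a_k^2-a_k)r_{k-1}^2,\\
a_kV_{k-1}&=q^2(\varphi_k-1)|z_k-z_{k-1}|^2+(q^2a_k^2-a_k)r_{k-1}^2 .
\end{align*}
Since $T$ is $q$-Lipschitz, $V_k\le a_kV_{k-1}$, and so $V_M\le0$. With $|z_M|\ge|r_M-d_M|$ this yields
\[
\varphi_{M+1}d_M^2-2r_Md_M+(1-q^{-2})r_M^2\le0 .
\]
We solve for $d_M$, using $1-(1-q^{-2})\varphi_{M+1}=q^{-2(M+2)}$, and obtain
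\begin{equation}\label{eq:aposteriori}
d_M\le\frac{1+q^{-(M+2)}}{\varphi_{M+1}}\,r_M=\frac{1+q^{-1}}{\sigma_{M+1}}\,r_M .
\end{equation}

\emph{Plain steps.} For $M\le k\le N-2$, Lemma~\ref{lem:basic} gives
\[
|r_{k+1}-r_k|\le d_{k+1}\le q(1-r_k^2)^{1/2}d_k .
\]
It also gives $|F(m_N)|\le q(1-r_{N-1}^2)^{1/2}d_{N-1}$. Put $\bar q=\max\{1,q\}$, so that $\bar q^N\le2$. For $0\le j\le\ell-1$ we have $j+M+1\le N$ and $8j\le M+1$. Thus \eqref{eq:aposteriori} implies
\[
|r_{M+j}-r_M|\le d_M\sum_{i=1}^jq^i\le\frac{2j\,\bar q^{\,j+M+1}}{M+2}\,r_M\le\frac{r_M}2 .
\]
Each of the last $\ell$ steps therefore gains a factor $q(1-r_M^2/4)^{1/2}$. Since $\ell\ge(N+1)/9$, we have
\[
r_M(1-r_M^2/4)^{\ell/2}\le r_M\exp(-\ell r_M^2/8)\le\frac{2\exp(-1/2)}{\sqrt\ell}\le\frac{3.7}{\sqrt{N+1}},
\]
and consequently
\[
\rho(x_N)\le\frac{7.4}{\sqrt{N+1}}\cdot\frac{(1+q^{-1})q^\ell}{\sigma_{M+1}} .
\]
Note that $M+1\ge(N+1)/2$. If $q\le1$, then $(1+q^{-1})/\sigma_{M+1}\le2/\sigma_M$ and $q^{-\ell}\sigma_M=\sum_{i=\ell}^Nq^{-i}\ge\sigma_N/2$. The last fraction is then at most $4/\sigma_N$, which proves (i). In case (ii) we have $\sum_{i=\ell}^Nq^{-i}\ge(N+1)/4$, and the fraction is at most $8/(N+1)$.
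\end{proof}

\section{Lower bounds for arbitrary solvers}\label{sec:lower}

A \emph{solver with $N$ evaluations} is given $n$, $Q$, $y_0$, $h$ and $L$. It chooses $N$ points adaptively, receives at each of them the matrix $J$ and all derivatives of $J$ that exist there, and returns a vector $x$. Its arithmetic is exact and free, and $x$ need not have the correct energy. This model includes the Cayley-BFGS method and Newton's method.

We hide vectors $v_1,\dots,v_{N+1}\in\R^d$ in the map $g$ of Lemma~\ref{lem:ranktwo}, so that each evaluation reveals at most one of them. This is the resisting oracle technique of \cite{NY}. Its extension to derivatives and to randomized methods follows the ideas of \cite{CDHS,JR}.

\begin{lemma}\label{lem:resist}
Let $d\ge2N+2$. Suppose that each orthonormal family $v_1,\dots,v_{N+1}$ defines maps $g,g^1,\dots,g^N$, where $g^k$ depends only on $v_1,\dots,v_k$, and where $g=g^k$ near every point orthogonal to $v_k,\dots,v_{N+1}$. Then for every deterministic solver with $N$ evaluations there is a family such that the output $(u,t)$ for $K_g$ satisfies $\langle u,v_{N+1}\rangle=0$.
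\end{lemma}

\begin{proof}
Let $u_k$ be the $u$-component of the $k$-th evaluation point, and let $u_{N+1}$ be that of the output. Once $u_k$ is known, choose a unit vector $v_k$ orthogonal to $u_1,\dots,u_k$ and $v_1,\dots,v_{k-1}$. For $k\le N$, answer according to $g^k$. In the end $u_k$ is orthogonal to $v_k,\dots,v_{N+1}$, so all answers agree with $g$.
\end{proof}

\subsection{Step sizes up to the threshold}

\begin{theorem}\label{th:chain}
Let $0<q\le1$, $N\ge1$ and $n\ge2N+3$. For every deterministic solver with $N$ evaluations there is a smooth system satisfying the Jacobi identity for which $\rho(x)\ge\frac12E_N(q)$. If the solver uses no derivatives, $J$ can be chosen affine.
\end{theorem}

\begin{proof}
Put $E=E_N(q)$, $\Sigma=\sum_{i=0}^Nq^{2i}$ and $\alpha=\frac12((N+1)\Sigma)^{-1/2}$. Let $\chi:\R\to\R$ be smooth and $1$-Lipschitz, with $\chi=0$ near $0$ and $|\chi(s)-s|\le E/(100\sqrt N)$ for all $s$. The map
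\[
g(u)=\alpha v_1+q\sum_{i=1}^N\chi(\langle u,v_i\rangle)\,v_{i+1}
\]
is $q$-Lipschitz. Lemma~\ref{lem:resist} applies, with $g^k$ obtained by restricting the sum to $i<k$. We may thus assume that the output satisfies $\langle u,v_{N+1}\rangle=0$. If only values are requested, the same argument works with $\chi(s)=s$.

Suppose that $|F(u,t)|<E/4$. Let $S=\sum_{i=1}^Nv_{i+1}v_i^T$, and put
\[
w=\alpha v_1+qSu,\qquad \theta=(1+|w|^2)^{-1},\qquad f=u-\theta w .
\]
Since $|g(u)-w|\le E/100$ and $\psi$ is $1$-Lipschitz, Lemma~\ref{lem:ranktwo} gives $|f|\le0.26E$. The definitions imply
\[
w=(I-\theta qS)^{-1}(\alpha v_1+qSf),\qquad u=(I-\theta qS)^{-1}(\theta\alpha v_1+f).
\]
From the first identity, $S^{N+1}=0$ and $\sigma_N\ge N+1$, we get
\[
|w|\le\alpha\sqrt\Sigma+N|f|\le0.76/\sqrt{N+1}.
\]
Hence $\theta^{N+1}\ge\exp(-0.76^2)>0.56$. The second identity gives
\[
0=\langle u,v_{N+1}\rangle=\theta^{N+1}q^N\alpha+\sum_{i=0}^N(\theta q)^i\langle f,v_{N+1-i}\rangle .
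\]
By the Cauchy-Schwarz inequality and $\Sigma\le q^N\sigma_N$, it follows that
\[
|f|\ge\frac{0.56\,q^N\alpha}{\sqrt\Sigma}=\frac{0.28\,q^N}{\sqrt{N+1}\,\Sigma}\ge0.28E,
\]
a contradiction.
\end{proof}

\subsection{Step sizes beyond the threshold}

For $q>1$ we use a map that moves forward along a hidden path and backward in a layer around it. This idea is due to Hirsch, Papadimitriou and Vavasis \cite{HPV}, and a Euclidean version appears in \cite{Rub16}. We give an explicit variant that has the locality needed for derivatives.

Let $v_1,\dots,v_{N+1}\in\R^d$ be unit vectors. Let $\Gamma:\R\to\R^d$ be the polygonal path with $\Gamma(i)=v_i$, continued as a constant outside $[1,N+1]$. For $u\in\R^d$ put
\[
p_i=\Big(\langle u,v_i\rangle-\max\big\{\tfrac18,\ \max_{|j-i|\ge2}\langle u,v_j\rangle\big\}\Big)_+,\qquad P=\sum_ip_i,\qquad s=\frac1P\sum_ii\,p_i .
\]
At most two of the $p_i$ are positive, and their indices are adjacent. We define
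\[
G(u)=\begin{cases}
v_1,&P=0,\\
(1-4P)v_1+4P\,\Gamma(s-1),&0<P<\frac14,\\
\Gamma\big(s+\min\{8P-3,1\}\big),&P\ge\frac14 .
\end{cases}
\]
Let $G^k$ be defined in the same way, using only indices $i,j<k$ in the $p_i$ and only $v_1,\dots,v_k$ in $\Gamma$. All these maps take values in the unit ball.

\begin{lemma}\label{lem:path}
The map $G$ has the following properties.
\begin{itemize}
\item[(i)] It is $80$-Lipschitz.
\item[(ii)] If $\langle u,v_j\rangle\le\frac18$ for all $j\ge k$, then $G(u)=G^k(u)$.
\item[(iii)] If $|\langle v_i,v_j\rangle|\le\frac1{16}$ for all $i\ne j$ and $\langle u,v_{N+1}\rangle\le\frac18$, then $|u-G(u)|>\frac1{16}$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $G$ is continuous, and $\Gamma$ is $2$-Lipschitz. Along a line traversed at unit speed, the $p_i$ are piecewise affine with $|p_i'|\le2$. On each piece with $P>0$ we have $s=i+p_{i+1}/(p_i+p_{i+1})$ for a fixed $i$, so that $|P'|\le4$ and $|s'|\le2/P$. This gives $|G'|\le32+16$ for $P<\frac14$ and $|G'|\le2(8+32)$ for $P\ge\frac14$, proving (i).

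In (ii), the indices $j\ge k$ have $p_j=0$ and do not affect the other $p_i$. If $P>0$, then $s+1\le k$, and the claim follows.

For (iii), suppose that $|u-G(u)|\le\frac1{16}$. The definition expresses $G(u)$ as a convex combination $\sum_ic_iv_i$, and $|\langle u,v_i\rangle-c_i|\le\frac18$ for all $i$. We draw two conclusions. First, $p_i>0$ implies $c_i>0$. Second, if $c_i+c_{i+1}=1$ for some $i$, then $p_i\ge c_i-\frac14$ and $p_{i+1}\ge c_{i+1}-\frac14$, so that $P\ge\frac12$.

The second conclusion excludes $P=0$. If $0<P<\frac14$, let $k=\lceil s\rceil$ be the largest index with $p_k>0$. Then $c_k>0$, while $c_i=0$ for $i>\max\{1,k-1\}$. This forces $k=1$ and $c_1=1$, which again contradicts the second conclusion. Hence $P\ge\frac14$, the second conclusion gives $P\ge\frac12$, and $G(u)=\Gamma(s+1)$. Now let $k=\lfloor s\rfloor$ be the smallest index with $p_k>0$. Then $c_k>0$, while $c_i=0$ for $i<\min\{k+1,N+1\}$. Therefore $k=N+1$ and $\langle u,v_{N+1}\rangle>\frac18$, contrary to the assumption.
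\end{proof}

\begin{theorem}\label{th:exp}
Let $q>1$ and $\delta=1-1/q$, and consider a solver with $N\ge1$ evaluations. In each of the following cases there is a smooth system satisfying the Jacobi identity for which $\rho(x)>\delta^{3/2}/4000$.
\begin{itemize}
\item[(i)] The solver is deterministic and $n\ge2N+3$.
\item[(ii)] The solver is randomized and $N+1\le\frac13\exp((n-1)/1024)$. Here the inequality holds with probability at least $5/6$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Pi$ be the projection onto the unit ball of $\R^d$. Put $r=\sqrt{\delta/8}$, $\eta=\delta/158$ and
\[
H(v)=(1-\eta)\Pi v+\eta\,G(\Pi v),\qquad g_0(u)=\psi^{-1}\big(rH(u/r)\big).
\]
The map $H$ takes values in the unit ball and is $(1+\delta/2)$-Lipschitz. By \eqref{eq:psiinv}, $g_0$ has the Lipschitz constant
\[
\frac{1+\delta/2}{1-\delta/2}\le\frac1{1-\delta}=q .
\]
Let $g$ be the convolution of $g_0$ with a smooth probability density supported in a ball around $0$ of radius $\min\{r/32,\,10^{-5}\delta^{3/2}/q\}$. Then $g$ is smooth and $q$-Lipschitz, and $|g-g_0|\le10^{-5}\delta^{3/2}$. Define $g^k$ from $G^k$ in the same way, and write $\hat u=\Pi(u/r)$. Lemma~\ref{lem:path}(ii) shows that
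\begin{equation}\label{eq:local}
g=g^k\text{ near }u\qquad\text{if }\langle\hat u,v_j\rangle\le\tfrac1{16}\text{ for all }j\ge k .
\end{equation}
Suppose that $|\langle v_i,v_j\rangle|\le\frac1{16}$ for $i\neq j$ and that $\langle\hat u,v_{N+1}\rangle\le\frac1{16}$. Since $\Pi$ is non-expansive and fixes the values of $H$, Lemma~\ref{lem:path}(iii) gives
\[
|u-\psi(g_0(u))|=r\,|u/r-H(u/r)|\ge r\eta\,|\hat u-G(\hat u)|>\frac{r\eta}{16}>\frac{\delta^{3/2}}{7200}.
\]
By Lemma~\ref{lem:ranktwo}, $|F(u,t)|>\delta^{3/2}/8000$ for every $t$. Part (i) now follows from \eqref{eq:local} and Lemma~\ref{lem:resist}.

For (ii), draw the $v_j$ independently and uniformly from the unit sphere, and fix the random choices of the solver. Let $u_1,\dots,u_N$ and $u_{N+1}$ belong to its evaluation points and its output when the $k$-th evaluation is answered according to $g^k$. Then $u_k$ is independent of $v_k,\dots,v_{N+1}$. For a fixed vector $a$ with $|a|\le1$, the event $\langle a,v_j\rangle>\frac1{16}$ has probability at most $\exp(-d/512)$ \cite[Lemma~2.2]{Ball}. Outside an event of probability $\frac32(N+1)^2\exp(-d/512)\le\frac16$, we therefore have
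\[
|\langle v_i,v_j\rangle|\le\tfrac1{16}\quad(i\ne j),\qquad\langle\hat u_k,v_j\rangle\le\tfrac1{16}\quad(j\ge k).
\]
In that case \eqref{eq:local} shows that this run coincides with the run on $K_g$, and the output has $\rho(x)>\delta^{3/2}/4000$. Averaging over the choices of the solver yields a fixed family with the stated property.
\end{proof}

\subsection{The optimal residual}

Let $\rho_N^*(q)$ be the infimum, over all deterministic solvers with $N$ evaluations, of the supremum of $\rho(x)$ over all admissible $J$. The data $n$, $Q$, $y_0$, $h$ and $L$ are fixed, and $E_N(q)$ is given by \eqref{eq:E}.

\begin{theorem}\label{th:main}
Let $N\ge1$ and $n\ge2N+3$. Then
\begin{align*}
\tfrac12E_N(q)&\le\rho_N^*(q)\le30E_N(q)&&\text{for }0<q\le1,\\
\tfrac1{4000}E_N(q)&\le\rho_N^*(q)\le170E_N(q)&&\text{for }q>1 .
\end{align*}
The upper bounds hold in every dimension, and they are attained without derivatives and with an energy-preserving output.
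\end{theorem}

\begin{proof}
For $q\le1$, combine Theorems~\ref{th:anchored}(i) and~\ref{th:chain}. For $q>1$, the lower bound follows from Theorem~\ref{th:exp}(i) and from Theorem~\ref{th:chain} with $q=1$.

It remains to prove the upper bound for $q>1$. If $q^N\le2$, it is contained in Theorem~\ref{th:anchored}(ii). If $q\le2<q^N$, use only $N'=\lfloor1/\log_2q\rfloor$ evaluations. Then $1/(N'+1)\le\log_2q\le2(1-1/q)$, and $60\cdot2^{3/2}<170$. If $q>2$, return $x=-y_0$, for which $\rho(x)=2$.
\end{proof}

For $q<1$ we have $E_N(q)\ge(1-q)q^N/\sqrt{N+1}$. By Theorem~\ref{th:fp}, the fixed-point iteration of \cite{MMF} is thus within a factor $12/(1-q)$ of the optimum whenever $n\ge2N+3$. In particular, superlinear convergence cannot set in after a number of steps that is independent of the dimension. At $q=1$, a tolerance $\varepsilon$ costs the fixed-point iteration $\Theta(\varepsilon^{-2})$ evaluations in the worst case, whereas $\Theta(\varepsilon^{-2/3})$ are necessary and sufficient in high dimension.

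\section{Lie-Poisson systems}\label{sec:lie}

The bounds of Section~\ref{sec:lower} rely on hiding information about $J$. We now let $J$ be linear and known, as it is for the rigid body in \cite{MMF}. For fixed $q>0$ we consider the following problem, in which $Q=I$ and $h=2$.

\smallskip\noindent
{\sc Midpoint}$(q)$. The input consists of rational skew-symmetric matrices $J_1,\dots,J_n$ such that $J(y)=\sum_iy_iJ_i$ satisfies the Jacobi identity, a rational vector $y_0\ne0$, and a positive integer $1/\varepsilon$ written in unary. It is promised that $|y_0|\max_{|y|=1}\|J(y)\|\le q$. The task is to find a rational vector $x$ with $\rho(x)\le\varepsilon$.

\begin{theorem}\label{th:ppad}
\leavevmode
\begin{itemize}
\item[(i)] For $q\le1$, {\sc Midpoint}$(q)$ can be solved in polynomial time.
\item[(ii)] For every $q>1$, {\sc Midpoint}$(q)$ is PPAD-complete. This remains true for Lie algebras that are semidirect products of two abelian ones.
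\end{itemize}
\end{theorem}

We prepare the proof with a known hard problem and a lemma. Rubinstein \cite{Rub18} proved that, for some constant $\varepsilon_0>0$, it is PPAD-hard to find an $\varepsilon_0$-approximate Nash equilibrium of a polymatrix game of degree three with two actions per player and payoffs in $[0,1]$. We use this result in the following form.

\begin{proposition}\label{prop:box}
Let $A\in\mathbb Q^{p\times p}$ and $b\in\mathbb Q^p$ with $\|A\|\le\frac12$ and $|b|\le1$ be given, together with a positive integer $1/\nu$ in unary. It is PPAD-hard to find $a\in[-1,1]^p$ such that, for all $j$,
\begin{equation}\label{eq:box}
(Aa+b)_j>\nu\ \Rightarrow\ a_j=1,\qquad (Aa+b)_j<-\nu\ \Rightarrow\ a_j=-1 .
\end{equation}
\end{proposition}

\begin{proof}
In a game with $p$ players, let player $j$ choose the first action with probability $(1+a_j)/2$. The payoff advantage of this action is affine in $a$. After division by $6p$ it has the form $(Aa+b)_j$ with the stated bounds. For $\nu\le\varepsilon_0/(6p)$, every solution of \eqref{eq:box} is an $\varepsilon_0$-approximate equilibrium.
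\end{proof}

The lemma shows that a long Jordan chain acts as a stiff wall at $a=\pm1$. Let $1/\kappa>4$ be an integer and $\ell=\kappa^{-6}$. Let $S$ be the shift on $\R^{\ell+1}$ with $(Sz)_0=0$ and $(Sz)_i=z_{i-1}$ for $1\le i\le\ell$, and let $e_0=(1,0,\dots,0)^T$. We set $\sgn0=1$.

\begin{lemma}\label{lem:wall}
Let $a\in\R$, $|z-aSz-\kappa^2e_0|\le\kappa^6$ and $W=\langle z,Sz\rangle$. Then
\begin{itemize}
\item[(i)] $\sgn(a)W\ge|a|/(4\kappa^2)$ if $|a|\ge1$,
\item[(ii)] $|W|\le4\kappa^2$ if $|a|\le1-\kappa$,
\item[(iii)] $|z|^2\le2aW+4\kappa^4$ and $\sgn(a)W\ge-4\kappa^2$ for all $a$.
\end{itemize}
In particular, $W>4\kappa^2$ implies $a>1-\kappa$, and $W<-4\kappa^2$ implies $a<-1+\kappa$.
\end{lemma}

\begin{proof}
Write $z-aSz=\kappa^2e_0+f$. For $|a|\ge1$ we have
\[
z_i=a^i\Big(\kappa^2+\sum_{j\le i}a^{-j}f_j\Big),
\]
and the sum has modulus at most $\sqrt{\ell+1}\,\kappa^6\le\kappa^2/2$. Hence $\sgn(a)z_iz_{i-1}\ge|a|\kappa^4/4$, and summation gives (i). In case (ii) we have $\kappa|z|\le|z-aSz|\le2\kappa^2$ and $|W|\le|z|^2$. Finally,
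\[
|z|^2=aW+\langle z,\kappa^2e_0+f\rangle\le aW+\tfrac12|z|^2+2\kappa^4 .
\]
This is the first inequality in (iii). It implies the second one for $|a|\ge\frac12$, and (ii) covers $|a|<\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ppad}]
Since $J$ is linear, $\Phi_h$ is $q$-Lipschitz on all of $\R^n$. It maps into the ball of radius $|y_0|$ and can be evaluated exactly at rational points in polynomial time. Moreover, $|\widetilde r(\Phi_h(x))|\le q|x-\Phi_h(x)|$, as in Lemma~\ref{lem:basic}(iii).

For $q\le1$, Theorem~\ref{th:fp} shows that $O(\varepsilon^{-2})$ fixed-point steps suffice. The iterates may be rounded to polynomially many bits, because rounding errors accumulate at most additively under a non-expansive map. This proves (i).

Finding an approximate fixed point of a self-map of a cube is in PPAD if the map is computable in polynomial time and has a Lipschitz constant of polynomial bit length \cite[Proposition~2.2]{EY}. This gives membership in (ii). For hardness we reduce from Proposition~\ref{prop:box}.

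\emph{Step 1: The system.} Fix a rational $\beta\in(0,\frac1{10}]$ with $(1+\beta)(1+2\beta)\le q$. Let $k$ be a sufficiently large integer that depends only on $\beta$, and put
\[
\eta=\frac1{kp},\qquad\lambda=\eta^4,\qquad\kappa=\nu\lambda^2,\qquad\varepsilon=\eta^5\kappa^6 .
\]
The constants in the $O$-terms below are absolute. Define the complex matrices
\[
C=(\mathrm i-1)I-A,\qquad B=C^{-1}.
\]
Then $\|C\|,\|B\|\le2$ and $\Im(\zeta^*C\zeta)\ge\frac12|\zeta|^2$ for $\zeta\in\mathbb C^p$. Substituting $B\zeta$ for $\zeta$ gives
\begin{equation}\label{eq:imag}
|\Im(\zeta^*B\zeta)|\ge\tfrac18|\zeta|^2 .
\end{equation}

The state is $y=(t,\xi,u)$ with $t\in\R$, $\xi\in\R^p$ and $u=(v,z^1,\dots,z^p,U,w)$. Here $v,z^j\in\R^{\ell+1}$, $U\in\mathbb C^{p\times p}$ and $w\in\mathbb C^p$, and real and imaginary parts count as separate coordinates. Let
\[
D_0u=\big(Sv,\ (1-\lambda)z^1,\dots,(1-\lambda)z^p,\ (I-\lambda B)U,\ (I-\lambda B)w\big).
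\]
For $1\le j\le p$, let $D_ju$ have the $z^j$-component $\eta Sz^j$ and the $w$-component $\eta Ue_j$, where $Ue_j$ is the $j$-th column of $U$. Its other components are zero. Each $D_j$ commutes with $D_0$, and $D_iD_j=0$ for distinct $i,j\ge1$. Define
\[
J(y)(t',\xi',u')=\Big(-\langle D_0u,u'\rangle,\ \big(-\langle D_ju,u'\rangle\big)_{j=1}^p,\ t'D_0u+\sum_{j=1}^p\xi_j'D_ju\Big).
\]
This matrix is skew-symmetric and linear in $y$. It satisfies the Jacobi identity by the criterion in the proof of Lemma~\ref{lem:ranktwo}. The associated Lie algebra is the semidirect product of two abelian algebras, with the action given by the commuting maps $D_j$. The initial value $y_0$ has the components
\[
t=1+\beta,\quad \xi=\eta^3b,\quad v=\kappa^2e_0,\quad z^j=\eta^5\kappa^2e_0,\quad U=\eta^5B,\quad w=0 .
\]
We have $\|J(y)\|\le(1+2\lambda+p\eta)|y|\le(1+\beta)|y|$ and $|y_0|\le1+2\beta$, so the promise holds. The instance is rational and can be constructed in polynomial time.

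\emph{Step 2: The equations.} Let $\rho(x)\le\varepsilon$, and let $m=(y_0+x)/2$. Then $f=m-y_0-J(m)m$ satisfies $|f|\le\varepsilon$. Taking the inner product with $m$ gives $|m|\le|y_0|+\varepsilon\le2$. We write
\[
m=\big(t,\ \eta^3\hat\xi,\ v,\ \eta\hat z^1,\dots,\eta\hat z^p,\ \eta\hat U,\ \eta\hat w\big)
\]
and put
\[
\mu=(1-t)/\lambda,\qquad\omega=\mu+t,\qquad W_j=\langle\hat z^j,S\hat z^j\rangle .
\]
If $\doteq$ denotes equality up to an error of norm at most $\kappa^6$, the components of $f$ yield
\begin{align}
t+\langle u,D_0u\rangle&\doteq1+\beta,&v-tSv&\doteq\kappa^2e_0,\label{eq:tv}\\
\hat\xi_j+W_j+\Re(\hat U^*\hat w)_j&\doteq b_j,&\omega\hat z^j-\hat\xi_jS\hat z^j&\doteq\kappa^2e_0,\label{eq:xiz}\\
(\mu I+tB)\hat U&\doteq B,&(\mu I+tB)\hat w&\doteq\hat U\hat\xi .\label{eq:Uw}
\end{align}
The chain $v$ will pin $t$ to $1$, the pair $(U,w)$ will produce the matrix $A$, and the chains $z^j$ will enforce the box constraints.

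\emph{Step 3: A priori bounds.} Since $|\langle v,Sv\rangle|\le4$, Lemma~\ref{lem:wall}(i) and \eqref{eq:tv} give $|t|<1$. Hence $1<\omega<2/\lambda$. By \eqref{eq:imag},
\[
|(\mu I+tB)\zeta|\ge\max\{|t|/8,\ \mu-2|t|\}\,|\zeta|\ge\frac\omega{25}|\zeta| .
\]
Put $a=\hat\xi/\omega$. Then \eqref{eq:Uw} gives $\|\hat U\|=O(1)$ and $|\hat w|=O(1+|a|)$, and \eqref{eq:xiz} gives
\begin{equation}\label{eq:force}
\omega a_j+W_j=O(1+|a|).
\end{equation}
Lemma~\ref{lem:wall} applies to the vector $\omega\hat z^j$ with the parameter $a_j$ and with $W=\omega^2W_j$.

Suppose that $|a_j|=\max_i|a_i|\ge1$. By Lemma~\ref{lem:wall}(i), the left-hand side of \eqref{eq:force} has modulus at least $|a_j|/(4\kappa^2\omega^2)\ge|a_j|/(16\lambda^2)$. The right-hand side is $O(\sqrt p\,|a_j|)$, which is impossible for large $k$. Thus $a\in(-1,1)^p$.

Now \eqref{eq:force} and Lemma~\ref{lem:wall}(iii) imply $|W_j|=O(\sqrt p)$, and then $|\hat z^j|^2=O(\sqrt p)$. The components of $u$ other than $v$ therefore have total squared norm $O(\eta^2p^{3/2})=O(k^{-2})$.

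\emph{Step 4: Recovering a solution.} The first equation in \eqref{eq:tv} now gives
\[
\langle v,Sv\rangle=1+\beta-t+O(k^{-2})\ge\beta/2>4\kappa^2 .
\]
By Lemma~\ref{lem:wall}, $1-\kappa<t<1$. Hence $\mu I+tB=B+O(\nu\lambda)$ and $\omega=1+O(\nu\lambda)$. From \eqref{eq:Uw} we obtain
\[
\hat U=I+O(\nu\lambda),\qquad\hat\xi=a+O(\nu\lambda\sqrt p),\qquad\hat w=Ca+O(\nu\lambda\sqrt p).
\]
Since $\Re C=-I-A$, the first equation in \eqref{eq:xiz} becomes
\[
W_j=(Aa+b)_j+O(\nu\lambda\sqrt p).
\]
Let $a_j'=\sgn a_j$ if $|a_j|>1-\kappa$, and $a_j'=a_j$ otherwise. The vector $a'$ can be computed from $x$ in polynomial time, and $|W_j-(Aa'+b)_j|\le\nu/2$ for large $k$. If $(Aa'+b)_j>\nu$, then $\omega^2W_j>\nu/2>4\kappa^2$, and Lemma~\ref{lem:wall} gives $a_j'=1$. In the same way, $(Aa'+b)_j<-\nu$ gives $a_j'=-1$. Thus $a'$ solves \eqref{eq:box}.
\end{proof}

\section{Conclusion}

The restriction $hL\|y_0\|_Q<2$ in the convergence theorem of Maier, Marheineke and Frommer marks the limit of efficient solvers for the midpoint equation under a Lipschitz assumption. In high dimension, their iteration is optimal up to a constant for each fixed $q<1$. At the threshold, anchoring reduces the cost from $\varepsilon^{-2}$ to the optimal order $\varepsilon^{-2/3}$ and keeps the energy exact. Beyond it, small residuals require exponentially many evaluations, and for explicitly given Lie-Poisson systems they cannot be reached in polynomial time unless all of PPAD can be solved in polynomial time.

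These are worst-case statements about the equation at a prescribed step size. They do not say that the differential equation is hard to integrate, since a shorter step restores contraction. We have not optimized the constants, and we leave open the complexity for compact Lie algebras and for Gauss methods of higher order.

\end{document}
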